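# PINNs for Kolmogorov PDEs with Large Coefficients: Residual Bounds without the Grönwall Factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** De Ryck and Mishra constructed tanh networks with small residual for Kolmogorov equations with affine coefficients. Their size bound is polynomial in a moment constant $\rho_d$ of the underlying diffusion, which can be exponential in the dimension $d$ even for polynomially bounded coefficients. For all affine equations with polynomially bounded coefficients and data, we replace this factor by $d^{O(\log d)}$, without assuming ellipticity, monotonicity or a bracket condition. The factor becomes polynomial for all such Black–Scholes, Ornstein–Uhlenbeck and uniformly parabolic equations. The residual and the error are controlled in the supremum norm, the weights lie in $[-2,2]$, and Lipschitz data are admitted. We also prove that exponential size is unavoidable if the $H^1$-error is required to be small.

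## 1. Introduction

**Background and context.** Kolmogorov equations govern expectations of diffusion processes, and their dimension is the number of state variables in the model. Grohs, Hornung, Jentzen and von Wurstemberger [9] showed that neural networks can approximate their solutions with a size polynomial in the dimension. They did so by freezing a Monte Carlo sample into the weights. The method has since been extended to space-time approximation, semilinear equations and other architectures [1, 11, 18].

**Physics informed neural networks (PINNs).** A PINN [20] is trained on the residual of the equation and on the initial and boundary mismatch. An approximation theorem for PINNs must therefore control a second-order differential expression. This is harder than controlling function values, because the derivatives of a single Monte Carlo sample grow with the stochastic flow.

**Theory for PINNs in high dimensions.** For affine coefficients and $C^5$ initial data, De Ryck and Mishra [5, Theorem 3.3] obtained $L^2$-residual, boundary error and $H^1$-error at most $\varepsilon$ with
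$$C(d\rho_d)^\lambda\,\varepsilon^{-\max\{5p+3,\;2+p+\beta\}},\qquad p>2, \tag{1.1}$$
neurons. Here $\beta$ is the approximation exponent of the data, and $\rho_d$ is an $L^q$ Hölder constant of the diffusion. They proved that $\rho_d$ is polynomial for constant coefficients and left the general case open. Their later treatment [6, Section 4.1], reviewed in [7], assumes that the derivatives of the solution grow polynomially in $d$. For function values, Reisinger and Zhang [21] allow polynomially large coefficients under a monotonicity condition.

These conditions exclude simple equations. If one component solves $dX=\sqrt d\,X\,dW$, then $\rho_d$ is exponential in $d$. The same happens with unit volatility and time horizon $d$.

**Aims and scope of this paper.** We show that a small PINN loss does not require a small $\rho_d$. For polynomially bounded affine coefficients and data, we prove the following.

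- Residual and error are at most $\varepsilon$ everywhere for a tanh network with $d^{C\log d}\varepsilon^{-2-4/s-\beta-\gamma}$ neurons. Here $s\ge1$ is the number of derivatives of the data and $\gamma>0$ is arbitrary.
- The factor $d^{C\log d}$ improves to $d^C$ for Black–Scholes, Ornstein–Uhlenbeck and uniformly parabolic equations, however large $\rho_d$ is.
- The $H^1$ estimate of [5] cannot be improved in this way: it can require $e^{cd}$ neurons.

Section 2 fixes the setting. Section 3 proves the upper bounds from three lemmas, whose proofs are in the appendices. Section 4 gives the lower bound, and Section 5 discusses related work and limitations.

## 2. PINNs for affine Kolmogorov equations

### 2.1. Kolmogorov PDEs

Let $D=[0,1]^d$, $Q=D\times[0,1]$, $n=d+1$ and $N=(d+2)^2$. For affine $\mu:\mathbb R^d\to\mathbb R^d$ and $\sigma:\mathbb R^d\to\mathbb R^{d\times d}$, consider
$$\partial_tu=\mathcal Lu:=\mu\cdot\nabla u+\tfrac12\operatorname{Tr}(\sigma\sigma^T\nabla^2u),\qquad u(\cdot,0)=\varphi .$$
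Its solution is $u(x,t)=P_t\varphi(x)=\mathbb E\varphi(X^x_t)$, where $dX=\mu(X)dt+\sigma(X)dW$. As in [5], the boundary data on $\partial D$ are the trace of $u$.

We identify affine maps and affine vector fields with matrices acting on $(x,1)$. We write $|\xi|$ for the operator norm, $[\xi,\zeta]$ for the matrix commutator, and $\partial_\xi f=\xi(x)\cdot\nabla f$. Let $V_1,\dots,V_d$ be the columns of $\sigma$ and let $V_0=\mu-\frac12\sum_{k\ge1}V_k^2$. Then
$$\mathcal L=\partial_{V_0}+\tfrac12\sum_{k\ge1}\partial_{V_k}^2,\qquad X_t^x=G_tx,\qquad dG=V_0G\,dt+\sum_{k\ge1}V_kG\circ dW^k .$$

**Assumption 2.1.** For some $s\in\mathbb N$, $q\ge2$ and $K\ge2$, each of the quantities
$$|\mu|,\quad |V_1|,\dots,|V_d|,\quad \|\nabla\varphi\|_\infty,\quad \|\nabla^s\varphi\|_\infty,\quad \sup_{(x,t)\in Q}\|\varphi(X_t^x)\|_{L^q}$$
is at most $K$. The derivatives are weak derivatives.

The last bound holds whenever $|\varphi|\le K$. A horizon $T>1$ is covered by rescaling time, which replaces $K$ by $KT$. Put
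$$\varrho=2+\sup_{(x,t)\in Q}\|X_t^x\|_{L^q}.$$
Then $\varrho\le2+\sqrt d+\rho_d$, where $\rho_d$ is the constant of [5] for the same $q$.

Constants $C$ may change from line to line. They depend only on fixed orders and exponents such as $s,q,m,\gamma$. We will use
$$\log\varrho\le CdK^2,\qquad \|G_t\|_{L^q}\le C\sqrt d\quad\Big(t\le\tfrac1{dK^2}\Big),\qquad \|G_t\|_{L^q}\le(Cd\varrho)^2\quad(t\le2). \tag{2.1}$$
The first two bounds follow from Itô's formula and Grönwall's lemma. For the third, express the columns of $G_t$ through $X_t^{e_i}$ and $X_t^0$, and use independence of increments.

### 2.2. Brackets

For $\tau\le(2dK)^{-2}$, set $V_0^\tau=\tau^2V_0$ and $V_k^\tau=\tau V_k$ for $k\ge1$. Let $\mathcal B_\tau$ be the closed absolutely convex hull of $V_1^\tau,\dots,V_d^\tau$ and of all iterated brackets of two or more of $V_0^\tau,\dots,V_d^\tau$. Its elements have norm at most $1/2$, and
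$$[\mathcal B_\tau,\mathcal B_\tau]\subset\mathcal B_\tau,\qquad [V_0^\tau,\mathcal B_\tau]\subset\mathcal B_\tau,\qquad \mathcal B_{\theta\tau}\subset\theta\mathcal B_\tau\quad(0<\theta\le1). \tag{2.2}$$
The span $\mathfrak i$ of $\mathcal B_\tau$ does not depend on $\tau$. We obtain better bounds under either of two conditions.

- **(A)** The Lie algebra $\mathfrak i$ is abelian. This includes every Black–Scholes equation, where the $V_k$ are diagonal. It also includes every equation with constant $\sigma$, where $\mathfrak i$ consists of translations.
- **(E)** $\sigma\sigma^T\ge K^{-1}I$ on $D$.

For a set $\mathcal K$ of vector fields, define
$$\|w\|_{j,\mathcal K,\Omega}=\sup\{|\partial_{\xi_1}\cdots\partial_{\xi_i}w(z)|:\ 0\le i\le j,\ \xi_1,\dots,\xi_i\in\mathcal K,\ z\in\Omega\}.$$
Replacing $\mathcal K$ by its absolutely convex hull does not change this quantity. We denote by $\mathbb B$ the unit ball of affine vector fields on space-time $\mathbb R^n$.

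### 2.3. Neural networks and circuits

Networks are layered and feedforward, without skip connections, and biases count as weights. A *threshold circuit* is such a network with sign activation and integer weights. It has *complexity* $(Z,b)$ if it has at most $Z$ gates, at most $b$ layers, and weights bounded by $2^b$. A Boolean circuit becomes a threshold circuit with at most quadratic overhead. A *$k$-bit* point has coordinates in $2^{-k}\mathbb Z$.

### 2.4. PINNs

We write $\mathcal R[v]=\partial_tv-\mathcal Lv$ and
$$\mathcal E_\infty(v)=\|\mathcal R[v]\|_{L^\infty(Q)}+\|v-u\|_{L^\infty(Q)}.$$
The generalization error of [5] combines the $L^2$-norms of the interior, boundary and initial residuals. It is at most $\sqrt{2d+2}\,\mathcal E_\infty(v)$.

## 3. Bounds on the approximation error for PINNs

The Euclidean derivatives of $u$ may be exponentially large. The residual, however, involves only derivatives along $V_1,\dots,V_d$ and $\partial_t-V_0$. Our first lemma shows that derivatives along the noise fields and their brackets obey much better bounds.

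**Lemma 3.1 (Smoothing).** Let $m\in\mathbb N$, $H\ge3$ and $\Lambda=2dK\log H$. There is $\tau\le\Lambda^{-2}$ with
$$\tau\ge\Lambda^{-C\log(2+\log H/\log\Lambda)},\qquad\text{and}\quad \tau\ge\Lambda^{-C}\ \text{ under (A) or (E)},$$
such that the following holds. If $f\in C_b^\infty(\mathbb R^d)$ satisfies $|f|\le1$ and $\sup_{t\le2}\|P_tf\|_{C^m}\le H$, then
$$\|P_tf\|_{m,\mathcal B_\tau,\{\operatorname{dist}(x,D)\le\Lambda^{-6}\}}\le\Lambda^C\qquad(\Lambda^{-4}\le t\le2).$$

The second lemma recovers such derivatives from inexact point values. No smoothness is required of the errors.

**Lemma 3.2 (Reconstruction).** Let $m\ge3$, $J\in\mathbb N$, $B\ge1$ and $r\le1/2$. Let $\mathcal K$ be compact and absolutely convex, with
$$[\mathcal K,\mathcal K]\subset\mathcal K,\qquad 2^{-J}\mathbb B\subset\mathcal K\subset\tfrac12\mathbb B .$$
Let $w$ be $C^m$ on the $r$-neighbourhood $Q_r$ of $Q$, with $\|w\|_{m,\mathcal K,Q_r}\le B$. Let $0<\eta\le rN^{-C}$ and $k=\lceil C(J+\log(B/\eta))\rceil$. Suppose that $\widetilde w$ assigns to each $k$-bit point of $Q_r$ a $k$-bit value within $\eta^m$ of $w$. Then there is $v\in C^3(Q)$ with
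$$\|v-w\|_{j,\mathcal K,Q}\le B(Nk)^C\eta^{m-j}\qquad(j\le3).$$
For every $k'$, a Boolean circuit with $(Nkk')^C$ gates and $(Nk)^C$ parallel calls to $\widetilde w$ evaluates $v$ at $k'$-bit points to accuracy $2^{-k'}$.

The third lemma converts the result into a network.

**Lemma 3.3 (Emulation).** Let $J\ge n+\log Z$ and $\|v\|_{C^3(Q)}\le2^J$. Suppose that, for a fixed $c$ and every $k$, a threshold circuit of complexity $(Z(kJ)^c,(kJ)^c)$ evaluates $v$ at $k$-bit points to accuracy $2^{-k}$. Then there are $k_*\le J^C$ and a tanh network $\Phi$ with at most $ZJ^C$ neurons such that
$$\|2^{k_*}\Phi-v\|_{C^2(Q)}\le2^{-J}.$$
The weights of $\Phi$ lie in $[-2,2]$.

We will also use an amplifier. Let $\mathfrak a_k(y)$ be the $k$-fold iterate of $\tanh(2\,\cdot)$, evaluated at $2^{-k}y$. Induction with $\mathfrak a_{k+1}(y)=\tanh(2\mathfrak a_k(y/2))$ gives
$$|\mathfrak a_k(y)-y|\le|y|^3\qquad(y\in\mathbb C,\ |y|\le\tfrac14,\ k\ge0). \tag{3.1}$$

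**Theorem 3.4.** For every $s\in\mathbb N$ and $\gamma>0$ there are $q$ and $C$ with the following property. Let Assumption 2.1 hold and let $0<\varepsilon\le1/2$. Let $\widehat\varphi$ be a tanh or ReLU network with $S$ neurons, $L$ layers and weights bounded by $R\ge1$, such that
$$|\varphi-\widehat\varphi|\le\varepsilon\quad\text{on }[-c,c]^d,\qquad c=K^2\varrho\,\varepsilon^{-2}.$$
Put $\ell=1$ under (A) or (E), and otherwise put
$$\ell=\log\Big(2+\frac{\log\varrho}{\log(dK)}\Big).$$
Then there is a tanh network $\Psi$ with weights in $[-2,2]$ and at most
$$S\,\big(L\log(2SR/\varepsilon)\big)^C\,(dK)^{C\ell}\,\varepsilon^{-2-4/s-\gamma} \tag{3.2}$$
neurons such that $\mathcal E_\infty(\Psi)\le C\varepsilon$. In all cases $\ell\le C\log(dK)$.

*Proof.* The last assertion follows from (2.1). We fix a large integer $m=m(s,\gamma)$ and set $q=2m$ and $\mathfrak b=dKL\log(2SR/\varepsilon)$.

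**Step 1: from $\varphi$ to smooth bounded data.** Put $A_0=\lceil2K(K/\varepsilon)^{1/(q-1)}\rceil$ and $A=2^sA_0$. Take a dyadic grid with mesh between $\varepsilon/(2dK)$ and $\varepsilon/(dK)$. On a cell whose lower corner $y$ lies in $[-c,c]^d$, let $F$ equal $\widehat\varphi(y)$, computed in fixed-point arithmetic to accuracy $\varepsilon$ and clipped to $[-A_0,A_0]$. Set $F=0$ on all other cells.

Let $\Xi$ have independent coordinates with a fixed smooth density supported in $[-1,1]$. Define
$$h=\frac{(\varepsilon/K)^{1/s}}{s\sqrt d},\qquad f(x)=\sum_{i=1}^s(-1)^{i+1}\binom si\,\mathbb EF(x+ih\Xi).$$
Then $f\in C_b^\infty$, $|f|\le A$, and $|\nabla^jf|\le CAd^Ch^{-j}$ for $j\le2m$.

Suppose $|x|\le c/2$ and $|\varphi(x)|\le A_0/2$. Then $|F-\varphi|\le3\varepsilon$ at each point $x+ih\Xi$. The $s$-th difference of $\varphi$ with step $h\Xi$ is at most $K(h\sqrt d)^s\le\varepsilon$. Hence $|f(x)-\varphi(x)|\le C\varepsilon$. At all other points, $|f-\varphi|\le A+|\varphi|$. Markov's inequality gives
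$$\sup_Q|P_tf-u|\le C\big(\varepsilon+K^qA_0^{1-q}+A\varrho/c\big)\le C\varepsilon. \tag{3.3}$$

We set $w(x,t)=P_tf(x)/A$, so that $|w|\le1$ and $\mathcal R[w]=0$ for $t\ge0$. We extend $w$ as a $C^m$ function to small negative times by $w(x,-t)=\sum_{i=0}^mc_iw(x,it)$, where $\sum_ic_ii^j=(-1)^j$ for $0\le j\le m$.

**Step 2: regularity in space-time.** By (2.1),
$$\sup_{0\le t\le2}\|w(\cdot,t)\|_{C^{2m}}\le H:=(dK\varrho/\varepsilon)^C.$$
Apply Lemma 3.1 with order $2m$, and decrease $\tau$ if necessary so that $\tau\le h\Lambda^{-2}$. Let $Y=\partial_t-V_0$, $r=\Lambda^{-6}/m$ and $J=\lceil\log_2H\rceil$. Let $\mathcal K$ be the absolutely convex hull of
$$\mathcal B_\tau\cup\{\tau^2Y\}\cup2^{-J}\mathbb B .$$
By (2.2) and $|[\xi,\zeta]|\le2|\xi||\zeta|$, this set satisfies the hypotheses of Lemma 3.2. We claim that
$$\|w\|_{m,\mathcal K,Q_r}\le B:=\Lambda^C. \tag{3.4}$$

Since $\partial_t^iw=\mathcal L^iw$ for $t\ge0$, all space-time derivatives of order at most $m$ are bounded by $\Lambda^CH$ on $Q_r$. This settles every string of derivatives containing a factor from $2^{-J}\mathbb B$.

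For $t\le\Lambda^{-4}$, (2.1) gives $|\partial_t^i\nabla^jw|\le\Lambda^Ch^{-2i-j}$ when $i+j\le m$. The remaining fields have spatial part of norm at most $h$ and time component at most $h^2$. This proves the claim for these times.

For $t\ge\Lambda^{-4}$, use
$$\tau^2\mathcal R=\partial_{\tau^2Y}-\tfrac12\sum_{k\ge1}\partial_{V_k^\tau}^2 . \tag{3.5}$$
Commute the rightmost factor $\partial_{\tau^2Y}$ until it acts directly on $w$, and then replace it by $\frac12\sum_{k\ge1}\partial^2_{V_k^\tau}$. The commutators belong to $\mathcal B_\tau$. Repeating this leaves at most $Cd^m$ strings of at most $2m$ fields from $\mathcal B_\tau$. Lemma 3.1 bounds these, and (3.4) follows.

**Step 3: point values of $w$.** Define $\eta$ by
$$\eta^{m-2}=\varepsilon\tau^2A^{-1}\mathfrak b^{-C_1}$$
with $C_1$ large, and let $k$ be as in Lemma 3.2. The quantities $\Lambda$, $J$, $\log(1/\tau)$ and $k$ are at most $\mathfrak b^C$. By the reflection formula, it suffices to compute $w$ for $t\ge0$ to accuracy $\eta^m/C$.

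Let $G^{(0)},\dots,G^{(k)}$ be independent of each other and of $\Xi$, with $G^{(j)}$ distributed as $G_{2^{-j}}$. If $t=\sum_jt_j2^{-j}$ with $t_j\in\{0,1\}$, then $\widehat G_t=\prod_j(G^{(j)})^{t_j}$ has the law of $G_t$. Thus
$$A^{-1}\sum_{i=1}^s(-1)^{i+1}\binom siF(\widehat G_tx+ih\Xi) \tag{3.6}$$
has mean $w(x,t)$ and modulus at most one.

Clip the entries of the $G^{(j)}$ at $2^{\mathfrak b^C}$, and round these entries and $h\Xi$ to $\mathfrak b^{C'}$ digits, with $C'$ sufficiently large. This changes (3.6) only if clipping occurs or an argument of $F$ crosses a cell wall. Both events have probability at most $\eta^m/C$. For the first, use (2.1). For the second, use the bounded densities of the coordinates of $\Xi$.

By Hoeffding's inequality and a union bound over the $k$-bit points, we can now fix $M\le CNk\eta^{-2m}$ samples whose average is accurate at all these points. This defines $\widetilde w$.

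To count gates, note that $\mathfrak b^C$ digits suffice throughout the evaluation of $\widehat\varphi$. The digits of each preactivation can be found successively by threshold gates that read the digits of the preceding layer. Each activation costs $\mathfrak b^C$ Boolean gates. The average over samples is computed in the same way as a preactivation. Including the gates that copy digits between layers, $\widetilde w$ has complexity $(MS\mathfrak b^C,\mathfrak b^C)$.

**Step 4: total error bound.** Lemma 3.2 gives $v$ with $\|v-w\|_{2,\mathcal K,Q}\le\varepsilon\tau^2/(2dA)$. Because $\mathcal K\supset2^{-J}\mathbb B$, it also gives $\|v\|_{C^3}\le2^{\mathfrak b^C}$. Apply Lemma 3.3 with $Z=MS$ and with a large power of $\mathfrak b$ in place of $J$. We obtain $\widetilde v=2^{k_*}\Phi$ such that
$$\|\widetilde v-w\|_{2,\mathcal K,Q}\le\varepsilon\tau^2/(dA).$$
By (3.5), $|\mathcal R[\widetilde v]|\le C\varepsilon/A$.

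Put $\phi(y)=\eta^{-m}\mathfrak a_{k_*+1}(\eta^my)$ and $\Psi=A\phi(\widetilde v)$. By (3.1) and Cauchy's estimates, $\phi$ is within $C\eta^{2m}$ of the identity in $C^2([-2,2])$. Moreover,
$$\mathcal R[\Psi]=A\phi'(\widetilde v)\mathcal R[\widetilde v]-\frac A2\phi''(\widetilde v)\sum_{i=1}^d(\partial_{V_i}\widetilde v)^2,\qquad|\partial_{V_i}\widetilde v|\le2B/\tau .$$
With (3.3) and the choice of $\eta$, this gives $\mathcal E_\infty(\Psi)\le C\varepsilon$. We realize the output factor $A\eta^{-m}$ by duplicating the last neuron, so all weights lie in $[-2,2]$.

**Step 5: network size.** The number of neurons is at most
$$S\mathfrak b^C\eta^{-2m}\le S\mathfrak b^C\big(A\varepsilon^{-1}\tau^{-2}\big)^{2m/(m-2)}. \tag{3.7}$$
We claim that $\tau^{-1}\le\mathfrak b^C(dK)^{C\ell}\varepsilon^{-1/s}$. This is immediate under (A) or (E).

In general, put $a=\log(dK)$, $b=\log(1/\varepsilon)$ and $y=\log(2+b/a)$. Then
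$$\ell\le Ca,\qquad a\le\log\Lambda\le C(a+y),\qquad \log(2+\log H/\log\Lambda)\le C(\ell+y).$$
The scale supplied by Lemma 3.1 therefore satisfies
$$\log(1/\tau)\le C(a\ell+ay^2)\le Ca\ell+b/s .$$
The extra requirement $\tau\le h\Lambda^{-2}$ is also consistent with the claim.

Finally, $A\le CK^2\varepsilon^{-1/(2m-1)}$. The exponent of $1/\varepsilon$ in (3.7) is thus
$$\frac{2m}{m-2}\Big(1+\frac2s+\frac1{2m-1}\Big),$$
which is at most $2+4/s+\gamma$ for large $m$. ∎

Inserting polynomial bounds on the data, and using (2.1) to bound $\log c$, gives the following.

**Corollary 3.5.** Fix $s\in\mathbb N$, $\alpha,\gamma>0$ and $\beta\ge0$, and let $q=q(s,\gamma)$ be sufficiently large. For each $d\ge2$, let Assumption 2.1 hold with $K\le d^\alpha$. Suppose that, for all $c\ge3$ and $\varepsilon\le1/2$, a tanh or ReLU network approximates $\varphi$ within $\varepsilon$ on $[-c,c]^d$ and satisfies
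$$S\le(d\log c)^\alpha\varepsilon^{-\beta},\qquad L+\log R\le(d\log(c/\varepsilon))^\alpha .$$
Then $\mathcal E_\infty(\Psi)\le\varepsilon$ for a tanh network with weights in $[-2,2]$ and at most
$$d^{C\log d}\,\varepsilon^{-2-4/s-\beta-\gamma}$$
neurons. The first factor can be replaced by $d^C$ if (A) holds, if (E) holds, or if $\rho_d$ grows polynomially.

**Remark 3.6.** The exponent in (1.1) exceeds $\max\{13,4+\beta\}$. Ours is $4+\beta+\gamma$ with two derivatives and $2.8+\beta+\gamma$ with five. The hypotheses on the data also differ. The theorem in [5] asks for $C^2$-approximations of $\varphi$ on $D$ and of $\mathcal L\varphi$ on large boxes. We ask for a moment bound and, as in [6], a uniform approximation of $\varphi$. Without the depth restriction in Corollary 3.5, (3.2) remains polynomial in $1/\varepsilon$, with a larger exponent.

**Remark 3.7.** A basket put is a Lipschitz ReLU network, and it is bounded on the positive orthant, which the Black–Scholes process does not leave. Hence $d^C\varepsilon^{-6-\gamma}$ neurons suffice for the unsmoothed payoff. The correlation matrix may be singular, and the volatilities, interest rate and maturity may all grow polynomially in $d$.

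## 4. The $H^1$-error of PINNs

Theorem 3.4 omits the $H^1$-error that is controlled in [5]. This omission is necessary, even under (A) and with unrestricted weights.

**Theorem 4.1.** For every $s$ there is $c>0$ with the following property. For each $d\ge2$, there is an equation with $\sigma=0$ that satisfies Assumption 2.1 with $K=d$ and every $q$, and for which:

1. $\varphi$ is approximated within $\varepsilon$ on $\mathbb R^d$ by a ReLU network with two hidden layers, $O(1/\varepsilon)$ neurons and weights of size $O(1/\varepsilon)$, uniformly in $d$;
2. every tanh network with $\|\Psi-u\|_{H^1(Q)}\le1$ has at least $ce^{cd}$ neurons.

*Proof.* We may assume that $d$ is large. Fix $\psi\in C_c^\infty(0,1)$ equal to one on $[\frac14,\frac34]$. For $P\in\mathbb N$ and $\omega\in\{\pm1\}^P$, let
$$g(y)=c_0P^{-s}\sum_{i=0}^{P-1}\omega_i\psi(Py-i),\qquad\varphi(x)=\tanh(x_1)g(x_2),\qquad\mu(x)=d\,x_1e_1 .$$
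Assumption 2.1 holds for small $c_0=c_0(s)$. Assertion 1 follows by piecewise linear interpolation of $\tanh$, $g$ and the square function. The solution is $u=\tanh(e^{d\cdot t}x_1)g(x_2)$.

Suppose that for every $\omega$ some $\Psi$ with at most $Z$ neurons has $H^1$-error at most one. Integrating $\partial_1(\Psi-u)$ over $x_1\in[0,e^{-d}]$ and applying Cauchy–Schwarz gives
$$\big\|\Psi(e^{-d},\cdot)-\Psi(0,\cdot)-\tanh(e^{d(t-1)})g(x_2)\big\|_{L^2}^2\le e^{-d}.$$
Fixing suitable $t\in[1-1/d,1]$ and $x_3,\dots,x_d$, we obtain a univariate tanh network $\widehat g$ with at most $2Z$ neurons and $\|\widehat g-g\|^2_{L^2(0,1)}\le9de^{-d}$.

Take $P=\lfloor c_1(e^d/d)^{1/(2s)}\rfloor$ with $c_1$ small. By averaging, there is $y\in[\frac14,\frac34]$ such that $\widehat g((i+y)/P)$ has sign $\omega_i$ for at least nine tenths of the indices $i$. The shift $y/P$ can be absorbed into the biases.

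A sigmoidal architecture with $W$ weights and $k$ neurons has VC dimension $O(W^2k^2)$ [13]. All our networks $\widehat g$ belong to one complete acyclic architecture with $O(Z^2)$ weights. By Sauer's lemma, they realize at most $(P+1)^{CZ^6}$ sign patterns on the points $i/P$. A Hamming ball of radius $P/10$ has at most $2^{P/2}$ elements. Hence $CZ^6\log(P+1)\ge P$, which proves assertion 2 for some $\omega$. ∎

## 5. Discussion

We have replaced the factor $\rho_d^\lambda$ in the residual bound of [5] by a quasi-polynomial factor for all affine equations, and by a polynomial factor under (A) or (E). The construction never differentiates a Monte Carlo sample. It evaluates samples at locally constant points and interpolates in coordinates adapted to the equation.

Several ingredients come from earlier work. Derivative estimates along the driving fields of a degenerate diffusion go back to Kusuoka and Stroock [15]; see also [4]. Their constants depend on the relations among the brackets, whereas those in Lemma 3.1 do not. Integration by parts with a regularized Malliavin matrix follows Hairer and Mattingly [10]. Separating a small independent part of the Gaussian noise is a device used, for example, by Kane [12].

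The charts in Appendix B are in the spirit of Nagel, Stein and Wainger [19] and Street [22]. Partitions of unity built from random partitions were used by Lee and Naor [16]. Appendix C combines bit extraction [2], Kolmogorov's diagonally shifted grids [14], simulation of threshold gates by smooth gates [17], and multiplication by differences of $\tanh$ [8]. To our knowledge, the iteration in Lemma 3.1, the multiscale rounding in Lemma 3.2, and the resulting residual bounds are new.

The results have limitations. We do not obtain a polynomial bound when (A) and (E) both fail and $\rho_d$ is superpolynomial, and we do not know whether $d^{C\log d}$ is necessary there. The entire loss occurs in Lemma 3.1. In addition, Theorem 3.4 is an existence theorem. It does not address training, and it does not improve the stability or sampling estimates of [5].

## Appendix A. Smoothing along brackets

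### A.1. An approximate control

We use the Carbery–Wright inequality [3]: a nonzero polynomial $Z$ of degree at most $k$ in Gaussian variables satisfies
$$\mathbb P(|Z|\le\epsilon\|Z\|_2)\le Ck\epsilon^{1/k}$$
with an absolute constant $C$. By $L^2$-approximation, the same holds for sums of Wiener chaoses of order at most $k$.

**Lemma A.1.** Let $E$ be a Euclidean space of dimension at most $N$. Let operators $A_0,\dots,A_d$ and vectors $b_1,\dots,b_d$ satisfy $\sum|A_k|\le1$ and $\sum|b_k|\le1$. With $W^0_t=t$, define
$$dU=U\sum_{k=0}^dA_k\,dW^k,\quad U_0=I,\qquad Mh=\sum_{k\ge1}\int_0^1U_tb_kh_k(t)\,dt .$$
Let $J\in\mathbb N$ and $0<\theta\le(NJ)^{-C_0}$, where $C_0$ is a large absolute constant. For a word $\alpha$ in $\{0,\dots,d\}$, let $A_\alpha$ be the corresponding product. Let $\mathcal C$ be the closed absolutely convex hull of all vectors $\theta^{|\alpha|}A_\alpha b_k$. Then every $\zeta\in\mathcal C$ admits a random, possibly non-adapted, $h=h(W)$ with
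$$\|h\|_{L^2(0,1)}\le\theta^{-11J},\qquad\mathbb E|\zeta-Mh|^2\le5\theta^J .$$

*Proof.* Let $\Phi(v)=\sup_{\zeta\in\mathcal C}\langle v,\zeta\rangle$. This is a seminorm with $\Phi(v)\le|v|$ and $\Phi(A_k^Tv)\le\theta^{-1}\Phi(v)$. Put $\delta=\theta^4$.

**Step 1: one short interval.** We claim that $|v|\le2$ and $\Phi(v)\ge\theta^J$ imply
$$\mathbb P\Big(\sum_k\int_0^\delta\langle v,U_tb_k\rangle^2dt\ge\theta^{20J}\Big)\ge\tfrac12 . \tag{A.1}$$
There are $k$ and a word $\alpha$ with $|\alpha|\le J$ such that $|\langle v,A_\alpha b_k\rangle|\ge\theta^J$. Let $k_1,\dots,k_i$ be the nonzero letters of $\alpha$, in order.

Expand $U_t=\sum_{\alpha'}A_{\alpha'}I_{\alpha'}(t)$ in iterated Itô integrals, for which $\|I_{\alpha'}(t)\|_2\le t^{|\alpha'|/2}$. Write $\langle v,U_tb_k\rangle=p_t+e_t$, where $p_t$ collects the words of length at most $6J$. Since $\sum_{|\alpha'|=j}|A_{\alpha'}|\le1$, we have $\mathbb E\int_0^\delta e_t^2dt\le\delta^{6J+1}$.

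Let $Z=\int_0^\delta p_t^2dt$. The kernel of $p_t$ against $dW^{k_1}_{t_1}\cdots dW^{k_i}_{t_i}$, written in the gaps $r=(t_1,t_2-t_1,\dots,t-t_i)$, is
$$\pi(r)=\sum_{|\nu|\le6J-i}\langle v,A_0^{\nu_0}A_{k_1}A_0^{\nu_1}\cdots A_{k_i}A_0^{\nu_i}b_k\rangle\frac{r^\nu}{\nu!}.$$
Iterated Brownian integrals with different index strings are orthogonal. Therefore $\mathbb EZ\ge\int_{[0,a]^{i+1}}\pi^2$, where $a=\delta/(J+1)\ge\theta^5$.

A polynomial of degree at most $6J$ in at most $J+1$ variables has coefficients bounded by $C^J$ times its $L^2$-norm on the unit cube. Indeed, its orthonormal Legendre expansion has at most $C^J$ terms, and each basis polynomial has coefficients at most $C^J$. One coefficient of $\pi$, of degree at most $J-i$, has modulus at least $\theta^J/J!$. It follows that
$$\mathbb EZ\ge a^{3J}C^{-2J}\theta^{2J}(J!)^{-2}\ge\theta^{18J}.$$

The variable $Z$ has chaos order at most $12J$, so $\mathbb P(Z\le\theta^{19J})\le CJ\theta^{1/12}\le\frac14$. By Markov's inequality, $\int_0^\delta e_t^2dt\le\theta^{24J}$ with probability at least $\frac34$. The triangle inequality in $L^2(0,\delta)$ proves (A.1).

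**Step 2: stability over many intervals.** Each $A_k^T$ has operator norm at most $1/\theta$ for both norms $|\cdot|$ and $\Phi+\theta^J|\cdot|$. Let $\Omega_0$ be the event that $U_t^T-I$ has operator norm at most $1/4$ for both norms and all $t\le\theta^3$.

For either norm, choose an orthonormal basis of its John ellipsoid. Stop when an entry of $U_t^T-I$ reaches modulus $1/(4N^2)$. Up to that time or $\theta^3$, each entry has total drift at most $2\sqrt N\theta^2$ and quadratic variation at most $4N^2\theta$. The exponential martingale inequality gives
$$\mathbb P(\Omega_0^c)\le4N^2\exp\big(-1/(CN^6\theta)\big).$$

**Step 3: all directions at once.** Let $\Gamma=MM^*$, and let $\Gamma_0\le\Gamma$ be the contribution from $[0,\theta^3]$. Fix $v$ with $|v|\le1$ and $\Phi(v)\ge3\theta^J$. On $\Omega_0$, the vector $U_t^Tv$ satisfies the hypotheses of (A.1) for all $t\le\theta^3$. The Markov property on $\lfloor1/\theta\rfloor$ consecutive intervals of length $\delta$ yields
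$$\mathbb P\big(\Omega_0\cap\{\langle v,\Gamma_0v\rangle<\theta^{20J}\}\big)\le2^{-\lfloor1/\theta\rfloor}.$$
Apply this on a $\theta^{11J}$-net of the unit ball with at most $(3\theta^{-11J})^N$ points. Note that $|\Gamma_0|\le1$ on $\Omega_0$. With probability at least $1-\theta^J$, we obtain for all $v$ simultaneously
$$|v|\le1,\quad\Phi(v)\ge4\theta^J\quad\Longrightarrow\quad\langle v,\Gamma v\rangle>\lambda:=\theta^{22J}. \tag{A.2}$$

Take $h=M^*(\Gamma+\lambda)^{-1}\zeta$, so that $\|h\|\le\lambda^{-1/2}$. The remainder $v=\zeta-Mh=\lambda(\Gamma+\lambda)^{-1}\zeta$ satisfies
$$|v|\le1,\qquad\langle v,\Gamma v\rangle\le\lambda,\qquad|v|^2\le\langle v,\zeta\rangle\le\Phi(v).$$
Thus $|v|^2\le4\theta^J$ whenever (A.2) holds, and the lemma follows. ∎

### A.2. Proof of Lemma 3.1

For $g\in C_b^\infty$ and $j\le m$, put
$$H_j(g,\tau)=\sup_{x\in\mathbb R^d}\ \sup_{\xi_i\in\mathcal B_\tau}(1+|x|^2)^{-m/2}|\partial_{\xi_1}\cdots\partial_{\xi_j}g(x)|.$$
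We may assume $\mathfrak i\ne0$.

**Step 1: rescaling.** Let $\tau\le\Lambda^{-2}$. By John's theorem, $\mathfrak i$ has a Euclidean norm $|\cdot|_E$ such that the gauge of $\mathcal B_\tau$ lies between $|\cdot|_E$ and $\sqrt N|\cdot|_E$. Put $\tau_1=\tau/N^2$ and rescale the time interval $[0,\tau_1^2]$ to $[0,1]$.

Write $\operatorname{Ad}_G\xi=G\xi G^{-1}$ and $\operatorname{ad}_V\xi=[V,\xi]$. Then $U_t=\operatorname{Ad}_{G_t^{-1}}$ is the process of Lemma A.1 with
$$b_k=V_k^{\tau_1},\qquad A_k=-\operatorname{ad}_{V_k^{\tau_1}}\quad(k\ge1),\qquad A_0=-\operatorname{ad}_{V_0^{\tau_1}}+\tfrac12\sum_{k\ge1}A_k^2 .$$
The norm conditions follow from (2.2).

By the Jacobi identity, a bracket of $j$ letters is a signed sum of at most $2^{j-1}$ right-nested brackets, whose last letter can be taken different from $V_0^{\tau_1}$. It is therefore a combination of vectors $A_\alpha b_k$ with $|\alpha|\le2j$, with coefficients of total modulus at most $(d+2)^j$. Consequently $\mathcal B_{\tau'}\subset\mathcal C$ for $\tau'=\theta^3\tau_1$.

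**Step 2: one smoothing step.** Fix $x$ and $\xi_1,\dots,\xi_{j-1},\zeta\in\mathcal B_{\tau'}$. For an affine map $G$, set
$$F(G)=\partial_{\xi_1}\cdots\partial_{\xi_{j-1}}(g\circ G)(x),\qquad F'(G;\zeta)=\frac d{d\epsilon}F(Ge^{\epsilon\zeta})\Big|_{\epsilon=0}.$$
For the rescaled flow $G=G_1$, the expectation $\mathbb EF'(G;\zeta)$ equals $\partial_{\xi_1}\cdots\partial_{\xi_{j-1}}\partial_\zeta P_{\tau_1^2}g(x)$.

Write $W=\sqrt{1-\kappa^2}\,W'+\kappa W''$ with independent Brownian motions and $\kappa=\theta^{12J}$. Take $h=h(W')$ from Lemma A.1. Itô's isometry and Grönwall's lemma give $\mathbb E|U_t(W)-U_t(W')|^2\le CN\kappa^2$. Hence
$$\mathbb E|\zeta-M(W)h|_E^2\le C\theta^J .$$
By variation of constants, the derivative of $G$ in the Cameron–Martin direction $\int h$ is $G\cdot M(W)h$. Conditionally on $W'$, the control $h$ is deterministic. Gaussian integration by parts in $W''$ therefore gives
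$$\mathbb EF'(G;\zeta)=\kappa^{-1}\mathbb E\Big[F(G)\int_0^1h\cdot dW''\Big]+\mathbb EF'\big(G;\zeta-M(W)h\big). \tag{A.3}$$

We have $\partial_\xi(g\circ G)=(\partial_{\operatorname{Ad}_G\xi}g)\circ G$. Moments of fixed order of $|G|$, and of the norm of $\operatorname{Ad}_G$ on $E$, are at most $N^C$. Applying Cauchy–Schwarz to (A.3), we find
$$H_j(P_{\tau_1^2}g,\tau')\le N^C\big(\theta^{-23J}H_{j-1}(g,\tau)+\theta^{J/2}H_j(g,\tau)\big). \tag{A.4}$$
The new scale $\tau'$ does not depend on $J$, so $J$ may be chosen separately for each $j$.

**Step 3: iteration.** Take $\theta=\Lambda^{-C}$ so small that the prefactor in (A.4) is at most $1/(2\theta)$, and that Lemma A.1 applies for all $J$ used below. These are at most a constant multiple of $\log H$, with the constant depending only on $m$.

Suppose that $|g|\le1$ and that, for some $a\ge8$,
$$H_j(g,\tau)\le\theta^{-100^ja}\qquad(1\le j\le m). \tag{A.5}$$
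For a given $j$, put $b=100^{j-1}a$ and $J=2\lceil2b\rceil$. The right side of (A.4) is then at most
$$\tfrac12\theta^{-47-93b}+\tfrac12\theta^{-1-98b}\le\theta^{-99b}.$$
Thus one step replaces $a$ by $0.99a$ in (A.5).

For every $t\le2$, the function $g=P_tf$ satisfies (A.5) with $\tau=\Lambda^{-2}$ and $a=8+\log H/\log\Lambda$. After at most $C\log(2+\log H/\log\Lambda)$ steps we reach $a\le8$. Each step divides $\tau$ by at most $\Lambda^C$, and the elapsed times sum to at most $\Lambda^{-4}$. This proves the general assertion.

**Step 4: condition (A).** Here $A_k=0$ for $k\ge1$, so $U_t=e^{tA_0}$ is deterministic. For polynomials $p$ of degree at most $J$, Markov's polynomial inequality and the Legendre expansion give
$$|p^{(i)}(0)|\le(2J^2)^i(J+1)\|p\|_{L^2(0,1)}.$$
Since $\theta\le1/(2J^2)$, the functional $p\mapsto\theta^ip^{(i)}(0)$ is represented by a function $h$ with $\|h\|\le J+1$. For $i\le J$, use this function as the $k$-th component of the control. Taylor expansion of $e^{tA_0}$ gives $|\theta^iA_0^ib_k-Mh|_E\le3/J!$. For $i>J$, the control $h=0$ gives the same bound.

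By convexity, such deterministic controls exist for all $\zeta\in\mathcal C$. Formula (A.3) with $\kappa=1$ yields
$$H_j(P_{\tau_1^2}g,\tau')\le N^C\big(JH_{j-1}(g,\tau)+H_j(g,\tau)/J!\big).$$
With $J=\lceil C\log(\Lambda H)\rceil$, each step makes one more of $H_1,\dots,H_m$ at most $\Lambda^C$. Thus $m$ steps suffice.

**Step 5: condition (E).** We use Bernstein's method. Within distance $2\Lambda^{-6}$ of $D$ we have $\sigma\sigma^T\ge I/(2K)$. Choose a cutoff $0\le\chi\le1$ that equals one on the region in the lemma and vanishes on the parabolic boundary of this neighbourhood times $[0,2]$. Its first two derivatives can be bounded by $\Lambda^C$.

Let $S_j$ be the sum of squares of the spatial derivatives of $P_tf$ of order $j$. Differentiating the equation and applying Young's inequality gives
$$\mathcal R[S_0]\le-\frac{S_1}{2K},\qquad\mathcal R[\chi^{2j}S_j]\le-\frac{\chi^{2j}S_{j+1}}{8K}+\Lambda^C\chi^{2j-2}S_j\quad(1\le j\le m).$$
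For large $C'$, the sum $\sum_{j=0}^m\Lambda^{-C'j}\chi^{2j}S_j$ is therefore a subsolution. By the maximum principle it is at most one. This proves the assertion with $\tau=\Lambda^{-2}$. ∎

## Appendix B. Reconstruction from inexact values

We prove Lemma 3.2. The neighbourhoods defined by $\mathcal K$ can be curved and exponentially thin. We reach them in $J$ stages, each of which changes the geometry by at most a factor of two.

**Step 1: charts.** For $1\le j\le J$, let $\mathcal K_j=\operatorname{conv}(\mathcal K\cup2^{-j}\mathbb B)$. Then $\mathcal K_1=\frac12\mathbb B$, $\mathcal K_J=\mathcal K$, and
$$[\mathcal K_j,\mathcal K_j]\subset\mathcal K_j,\qquad\mathcal K_{j+1}\subset\mathcal K_j\subset2\mathcal K_{j+1}.$$
Choose Euclidean norms $|\cdot|_j$ by John's theorem, as in Appendix A.2. They satisfy $|[\xi,\zeta]|_j\le N|\xi|_j|\zeta|_j$ and $|\cdot|_{j+1}\le2\sqrt N|\cdot|_j$.

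Call a map *tame* if it is holomorphic and bounded by $N^C$ on the complex ball of radius $N^{-C}$ about zero, where fields are measured in $|\cdot|_j$. The constants will not depend on $j$, $J$ or the base point. By Cauchy's estimates, derivatives of fixed order of a tame map are tame.

For $c\in\mathbb R^n$, let $\mathfrak h_c=\{\xi:\xi(c)=0\}$. Project the $n$ unit translations onto the $|\cdot|_j$-orthogonal complement of $\mathfrak h_c$ and orthonormalize them. This gives an isometry $E=E_{j,c}$ from $\mathbb R^n$ onto that complement. Define
$$\chi_{j,c}(y)=e^{Ey}c .$$
With $\Theta(z)=(1-e^{-z})/z$, the derivative of this chart in direction $y'$ is $e^{Ey}\big(\Theta(\operatorname{ad}_{Ey})Ey'\big)c$. We record three properties.

**(a)** The chart is a local diffeomorphism for $|y|\le N^{-C}$. Since $\mathfrak h_c=\ker E^*$, the pullback of $\xi\in\mathcal K_j$ is the tame vector field
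$$\big(E^*\Theta(\operatorname{ad}_{Ey})E\big)^{-1}E^*e^{-\operatorname{ad}_{Ey}}\xi .$$

**(b)** We have $\partial_{y_i}(w\circ\chi_{j,c})=(\partial_{\xi_i(y)}w)\circ\chi_{j,c}$, where $\xi_i(y)=e^{\operatorname{ad}_{Ey}}\Theta(\operatorname{ad}_{Ey})Ee_i$ is tame. By iteration, the derivatives of $w\circ\chi_{J,c}$ up to order $m$ are at most $BN^C$, as long as $|y|\le N^{-C}$ and the chart stays in $Q_r$.

**(c)** There is a tame map $\pi_{j,c}$ with $\pi_{j,c}(0)=0$ and $e^\zeta c=\chi_{j,c}(\pi_{j,c}(\zeta))$. To see this, consider
$$(y,\xi)\in\mathbb R^n\times\mathfrak h_c\longmapsto\log(e^{Ey}e^\xi).$$
The Baker–Campbell–Hausdorff series and the bracket bound show that this map is tame. Its derivative at zero is a surjective isometry, so the contraction mapping principle gives a tame inverse. Let $\pi_{j,c}$ be the first component of the inverse, and use $e^\xi c=c$.

**Step 2: successive rounding.** Fix shifts $s_0,\dots,s_{J-1}\in[0,1)^n$. For $z$ near $Q$, put $y_0=z$. Given $y_j$, let $a_j$ be its nearest point in $\eta(\mathbb Z^n+s_j)$. Set $c_1=a_0$, and let $\zeta_0$ be the constant field $y_0-a_0$. For $j\ge1$, with $E=E_{j,c_j}$, set
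$$c_{j+1}=\chi_{j,c_j}(a_j),\qquad\zeta_j=\log(e^{Ey_j}e^{-Ea_j}).$$
In both cases let $y_{j+1}=\pi_{j+1,c_{j+1}}(\zeta_j)$. By induction,
$$z=\chi_{j+1,c_{j+1}}(y_{j+1}),\qquad|y_{j+1}|\le N^C|y_j-a_j|\le N^C\eta .$$
The constant does not accumulate, because $|y_j-a_j|\le\sqrt n\eta$ at every stage. The condition $\eta\le rN^{-C}$ keeps all charts valid and all points used below in $Q_r$. We call the integer coordinates of $a_0,\dots,a_{J-1}$ the *label* of $z$. The label determines all the centres $c_j$.

Let $\delta=1/(8nJ)$. Choose a $C^3$ piecewise polynomial $\psi$ with values in $[0,1]$ and $|\psi^{(i)}|\le C\delta^{-i}$ for $i\le3$, such that $\psi(x)=1$ for $|x|\le\frac12-2\delta$ and $\psi(x)=0$ for $|x|\ge\frac12-\delta$. Put
$$\omega(z)=\prod_{j<J}\prod_{i\le n}\psi\big((y_j-a_j)_i/\eta\big).$$

This function is $C^3$. If no $y_j$ lies on a cell wall, the label is locally constant. Otherwise, the first $y_j$ that lies on a wall depends continuously on $z$ nearby, so $\omega$ vanishes in a neighbourhood.

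Where $\omega>0$, each $y_j$ with $j\ge1$ is a local inverse of a fixed chart. Since $\mathcal K\subset\mathcal K_j$, property (a) gives
$$\|y_j\|_{3,\mathcal K,\{\omega>0\}}\le N^C,\qquad\|\omega\|_{i,\mathcal K,Q}\le(NJ)^C\eta^{-i}\quad(i\le3). \tag{B.1}$$

For independent uniform shifts, each $(y_j-a_j)/\eta$ is uniform on $[-\frac12,\frac12]^n$. Hence $\mathbb P(\omega(z)=1)\ge\frac12$. By (B.1), $\omega$ has Euclidean Lipschitz constant at most $2^J(NJ)^C/\eta$. A union bound over a net of $Q$ therefore gives at most $(Nk)^C$ sequences of shifts whose weights satisfy $\sum_l\omega_l\ge\frac12$ on $Q$.

**Step 3: interpolation.** For each sequence of shifts and each label, consider the nodes
$$\chi_{J,c_J}(\eta\alpha),\qquad\alpha\in\mathbb N_0^n,\quad|\alpha|<m.$$
Compute them to $k$ bits by a fixed routine whose only input is the label, and evaluate $\widetilde w$ there. Since $w$ is $2^JB$-Lipschitz, the results differ from the exact nodal values by at most $2B\eta^m$.

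Let $p$ be the polynomial of degree less than $m$ that takes these values at the points $\eta\alpha$. In the variable $y/\eta$, the Lagrange basis of this simplex lattice consists of products of $m-1$ affine functions with coefficients bounded by $C$. Taylor's theorem and (b) thus give
$$|\nabla^i(p-w\circ\chi_{J,c_J})(y)|\le BN^C\eta^{m-i}\qquad(|y|\le N^C\eta,\ i\le3). \tag{B.2}$$

For the $l$-th sequence of shifts, write $v_l(z)=p(y_J(z))$, and define
$$v=\frac{\sum_l\omega_lv_l}{\sum_l\omega_l}.$$
Where $\omega_l>0$, the coefficients of $p$ are locally constant. Apply the product and chain rules to $v-w=\sum_l\omega_l(v_l-w)/\sum_l\omega_l$. The error estimate follows from (B.1) and (B.2).

**Step 4: evaluation.** Store the shifts and the Gram matrices of the norms $|\cdot|_j$ as constants, to the working precision. Each stage uses an orthogonal projection, Gram–Schmidt orthonormalization, matrix exponentials, logarithms near the identity, and the contraction in (c).

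The norms $|\cdot|_j$ are within a factor $N2^J$ of the operator norm. The fields being orthonormalized take the values $e_1,\dots,e_n$ at $c$, which bounds their condition number by $N^C2^{CJ}$. Each stage therefore amplifies errors by at most $2^{(NJ)^C}$. It can be computed with a number of bit operations polynomial in $N$, $J$ and the precision. So $(Nkk')^C$ digits suffice for all $J$ stages.

If a computed $y_j$ comes within $\delta\eta/2$ of a cell wall, then $\omega_l(z)=0$ and the term is discarded. Otherwise every rounding decision is correct and the exact label is obtained. The calls to $\widetilde w$ are then made in parallel, and the formula for $v$ is evaluated. ∎

## Appendix C. From circuits to tanh networks

We prove Lemma 3.3. We may assume that $J$ is an integer exceeding any required constant.

The cubic $T(x)=(3x-x^3)/2$ maps $[-1,1]$ into itself. It satisfies $T(x)\ge1.3x$ on $[0,\frac12]$, $1-T(x)\le\frac32(1-x)^2$, and $T'(x)=\frac32(1-x^2)$. Consequently, for $\delta\le|x|\le1$, $b\ge2$ and $i\ge C\log(b/\delta)$,
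$$|T^{\circ i}(x)-\operatorname{sign}x|+|(T^{\circ i})'(x)|+|(T^{\circ i})''(x)|\le2^{-b}. \tag{C.1}$$
On all of $[-1,1]$, these two derivatives are at most $C^i$.

**Step 1: local polynomials.** Let $\Delta=2^{-J^2}$ and $\delta=1/(2n+2)$. For $l=0,\dots,n$, use the grid coordinates $y_i=z_i/\Delta-l/(n+1)$. Let $d_l(z)$ be the least distance of these coordinates from $\mathbb Z$. Each coordinate is closer than $\delta$ to $\mathbb Z$ for at most one $l$. Therefore every $z$ has $d_l(z)\ge\delta$ for some $l$.

To each grid cell meeting $Q$, assign a quadratic polynomial $p$. It interpolates values of $v$, computed to accuracy $\Delta^3$, on a dyadic simplex lattice of mesh $\Delta$ that lies in $Q$ within distance $Cn\Delta$ of the cell. On the part of the cell in $Q$,
$$|\nabla^j(p-v)|\le n^C2^J\Delta^{3-j}\qquad(j\le2).$$
A threshold circuit of complexity $(ZJ^C,J^C)$ with real input $z$ finds the cell by successive comparisons and returns the digits of the coefficients of $p$.

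Normalize the arguments of all gates to lie in $[-1,1]$. When $d_l(z)\ge\delta/4$, they can be taken to have modulus at least $2^{-J^C}$. Replace each sign function by $J^C$ iterations of $T$, and evaluate the quadratic with the resulting coefficients at $z$. This defines a polynomial $P_l$.

It is computed by $ZJ^C$ affine and product gates in $J^C$ layers. All coefficients and all gate values on $Q$ are at most $2^{J^C}$, so $\|P_l\|_{C^2(Q)}\le2^{J^C}$. By (C.1) and induction over the layers,
$$|\nabla^j(P_l-v)(z)|\le n^C2^J\Delta^{3-j}\qquad(d_l(z)\ge\delta/4,\ j\le2). \tag{C.2}$$

**Step 2: gluing.** Let $g$ approximate $\frac12(\sin^2\pi y-\sin^2(\pi\delta/2))$ within $\delta^3/100$ in $C^2$ for $|y|\le2/\Delta$. A Taylor polynomial for $\cos(2\pi\Delta y)$, followed by $J^2$ angle doublings, achieves this with $J^C$ gates. Set
$$\omega_l(z)=\prod_{i=1}^n\tfrac12\big(1+T^{\circ i_0}(g(y_i))\big),\qquad i_0=\lceil C\log J\rceil .$$
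Then $0\le\omega_l\le1$ and $|\nabla^j\omega_l|\le J^C\Delta^{-j}$ for $j\le2$.

For any prescribed $C'$, (C.1) lets us choose the constant in $i_0$ so that two further bounds hold. Where $d_l\le\delta/4$, the function $\omega_l$ and its first two derivatives are at most $2^{-J^{C'}}$. Where $d_l\ge\delta$, the same holds for $1-\omega_l$.

Put $\lambda_l=\omega_l\prod_{l'<l}(1-\omega_{l'})$ and $\Pi=\sum_l\lambda_lP_l$. Then
$$\Pi-v=\sum_l\lambda_l(P_l-v)-v\prod_l(1-\omega_l).$$
Terms with $d_l\ge\delta/4$ are bounded by (C.2). Every other term, including the last product, contains one of the small factors just described. For large $C'$ we obtain
$$\|\Pi-v\|_{C^2(Q)}\le J^C2^J\Delta\le2^{-J-1}.$$

**Step 3: tanh neurons.** Represent each gate value $a$ in the circuit for $\Pi$ by the signal $ha$, where $h=2^{-k_*}$. For an affine gate, apply $\mathfrak a_k$ to the corresponding combination of signals. For a product gate, apply $\mathfrak a_{k-1}$ to
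$$\frac{\tanh(1+ha+hb)-\tanh(1+ha)-\tanh(1+hb)+\tanh1}{h\tanh''(1)} .$$
Both constructions have $k$ layers.

By Taylor's theorem and (3.1), each gate, viewed in the unscaled variables, is perturbed by at most $h2^{J^C}$ in $C^2$ near its range of inputs. Applying the chain rule through the $J^C$ layers of the circuit bounds the total $C^2$-error by $h2^{J^C}$, with a larger $C$. These bounds are uniform in $k$.

Choose $k_*\le J^C$ so that this error is at most $2^{-J-1}$. Then choose $k\le J^C$ so large that the initial scaling in each amplifier brings all incoming weights into $[-2,2]$. The resulting network $\Phi$ has at most $ZJ^C$ neurons and satisfies $\|2^{k_*}\Phi-v\|_{C^2(Q)}\le2^{-J}$. ∎
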